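# Regression With Elliptically Contoured Errors: When Does Normal-Theory Minimaxity Carry Over?

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the regression model $y=X\beta+\epsilon$ with elliptically contoured errors and unknown scale, the usual Stein-type estimators dominate least squares whatever the error law. We ask which error laws inherit *all* the minimax estimators of normal theory. With three or more coefficients, they are exactly the scale mixtures of normal laws, so a signed mixture with any negative part is excluded. More generally, if $P_1$ has finite fourth moments, then every estimator that is minimax under $P_1$ is minimax under $P_2$ if and only if $P_2$ is a scale mixture of $P_1$. When $P_2$ also has finite fourth moments, any failure is exhibited by a hierarchical Bayes estimator that is admissible under normal errors.

*Key words and phrases:* Admissibility, Elliptically contoured distribution, Generalized Bayes estimator, Minimaxity, Scale mixture, Signed measure, Stein-type shrinkage estimator.

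## 1. Introduction

Much of the theory of shrinkage estimation in *multiple regression* was worked out for normal errors and later found to hold for other error laws. This paper determines how far that transfer goes.

The model is

$$y=X\beta+\epsilon,\qquad \epsilon=\sigma V^{1/2}e,\qquad e=R\,\omega. \tag{1.1}$$

Here $X$ is a known $n\times p$ matrix of rank $p$, with $n>p\ge3$, and $V$ is a known positive definite matrix. The parameters $\beta\in\mathbb R^p$ and $\sigma>0$ are unknown. The vector $\omega$ is uniform on the unit sphere of $\mathbb R^n$, and $R>0$ is independent of $\omega$ with $ER^2<\infty$. Thus $\epsilon$ has an elliptically contoured distribution. We call the distribution $P$ of $e$ the *error law*. It need not have a density.

Two subclasses are described by densities of the form

$$\int_0^\infty \Big(\frac{t}{2\pi}\Big)^{n/2}\exp\big(-t\|e\|^2/2\big)\,\mathcal W(dt). \tag{1.2}$$

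- (a) If $\mathcal W$ is a probability measure, $P$ is a *scale mixture of normal laws*. The multivariate Student laws are examples.
- (b) If $\mathcal W$ is a finite signed measure, $P$ is a *signed mixture*, as in Srivastava and Bilodeau (1989).

In general, $P_2$ is a *scale mixture of* $P_1$ if $e_2\overset d=\tau e_1$, where $e_1\sim P_1$, $e_2\sim P_2$, and $\tau>0$ is independent of $e_1$.

**Remark 1.1.** Every error law is a scale mixture of the uniform law $P_\circ$ on the unit sphere. By uniqueness of Laplace transforms, the measure $\mathcal W$ in (1.2) is determined by $P$. Hence a signed mixture belongs to subclass (a) only when $\mathcal W\ge0$.

Arashi, Saleh and Tabatabaey (2012) compare five estimators of $\beta$ under signed mixtures. They conclude that the normal-theory comparisons persist, and they stress that their minimaxity theorem allows $\mathcal W$ to have a negative part. The object of the present paper is to decide whether this robustness belongs to the error laws or only to the particular estimators: *under which error laws does every normal-theory minimax estimator remain minimax?*

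The answer is subclass (a) and nothing more. We prove this with the normal law replaced by any error law having finite fourth moments. It follows that, among such laws, the set of minimax estimators determines the law up to scale.

Earlier work gives sufficient conditions on the estimator. Robustness of Stein-type domination is due to Cellier, Fourdrinier and Robert (1989) and Srivastava and Bilodeau (1989). It was extended by Cellier and Fourdrinier (1995) and Kubokawa and Srivastava (2001); Brandwein and Strawderman (2012) give a review. Maruyama and Strawderman (2005, 2009) construct generalized Bayes estimators that are minimax under all spherical laws at once. Maruyama and Strawderman (2021, 2023) prove normal-theory admissibility for a family of such estimators. The general robustness results require an unbiased estimator of the normal-theory risk difference to have constant sign. The transfer of dominance to scale mixtures is also standard. We know of no earlier converse.

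Section 2 defines the estimators, and Section 3 gives their risks and the lemmas we need. The main results are in Section 4, followed by remarks in Section 5. The longer proofs are collected in the Appendix.

## 2. Estimators and the Test Statistic

Put $C=X'V^{-1}X$ and $m=n-p$. Suppose that the restriction $H\beta=h$ is suspected, where $H$ is $q\times p$ of rank $q$ and $3\le q\le p$. Put $\Sigma=HC^{-1}H'$. The generalized least squares estimator and the restricted estimator are

$$\tilde\beta=C^{-1}X'V^{-1}y,\qquad \hat\beta=\tilde\beta-C^{-1}H'\Sigma^{-1}(H\tilde\beta-h). \tag{2.1}$$

Define

$$Z=\Sigma^{-1/2}(H\tilde\beta-h),\qquad \theta=\Sigma^{-1/2}(H\beta-h),\qquad \lambda=\|\theta\|^2/\sigma^2,$$

$$S=(y-X\tilde\beta)'V^{-1}(y-X\tilde\beta),\qquad W=\|Z\|^2/S .$$

The $F$ statistic for the restriction is $mW/q$. After a rotation of $e$, we have $Z=\theta+\sigma e_{(1)}$ and $S=\|U\|^2$ with $U=\sigma e_{(2)}$. Here $e_{(1)}$ and $e_{(2)}$ are disjoint blocks of $q$ and $m$ coordinates.

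We consider the shrinkage estimators

$$\hat\beta^\phi=\tilde\beta-\frac{\phi(W)}{W}(\tilde\beta-\hat\beta). \tag{2.2}$$

Write

$$k=\frac{q+m}{2},\qquad c_*=\frac{2(q-2)}{m+2},\qquad \kappa(w)=\frac{w}{1+w}.$$

The Stein-type estimator has $\phi\equiv c_*/2$, and its positive-rule version has $\phi(w)=\min(w,c_*/2)$. Our constructions use the class $\mathcal D$ of functions $\phi\in C^1(0,\infty)$ for which $(|\phi(w)|+|w\phi'(w)|)/\kappa(w)$ is bounded.

An arbitrary estimator $\beta^*$ is judged by its risk

$$\mathcal R_P(\beta^*;\beta,\sigma)=E\big[(\beta^*-\beta)'C(\beta^*-\beta)\big]. \tag{2.3}$$

We write $\beta^*\succeq\beta^{**}$ under $P$ if the risk of $\beta^*$ is at most that of $\beta^{**}$ for all $(\beta,\sigma)$. The estimator $\tilde\beta$ has constant normalized risk $\mathcal R_P/\sigma^2$ and is well known to be minimax for it. So the set of minimax estimators is

$$\mathcal M(P)=\{\beta^*:\ \beta^*\succeq\tilde\beta\ \text{ under } P\}.$$

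We also need a family of normal-theory Bayes estimators. Take $\theta\mid g,\sigma\sim N_q(0,g\sigma^2I)$, a flat prior on the other $p-q$ coordinates of $\beta$, and the prior $d\sigma/\sigma$. Give $g$ the possibly improper density

$$\pi(g)=g^{b-1}(1+g)^{-m/2}\rho(g),\qquad b=\frac{k}{1+c}, \tag{2.4}$$

where $c>0$ and $\rho$ is bounded away from $0$ and $\infty$. Put $a=k-b$. Let $Y_0$ and $Y_1$ have densities on $(0,\infty)$ proportional to $s^{b-1}(1+s)^{-k-1}$ and $s^{b}(1+s)^{-k-1}$, respectively.

**Lemma 2.1.** *Suppose the errors are normal and the loss in (2.3) is divided by $\sigma^2$.*

*(i) The generalized Bayes estimator for (2.4) is $\hat\beta^\phi$, where, with $x=1+w$,*

$$\phi(w)=\frac{w\,\chi(x)}{x+\chi(x)},\qquad \chi(x)=c\,\frac{E\rho(xY_0)}{E\rho(xY_1)}. \tag{2.5}$$

*(ii) If $c>c_*/2$ and $q=p$, this estimator is admissible among all estimators of $\beta$.*

For $\rho\equiv1$ these facts are due to Maruyama and Strawderman (2005, 2021, 2023). We need oscillating $\rho$, so a proof is included in the Appendix.

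## 3. Quadratic Risk of the Estimators

Throughout, $K$ denotes a finite constant that may change from line to line.

Given $P$, let $R^*$ have the law of $R$ weighted by $R^2/ER^2$. Let $B$ be independent of $R^*$ and uniform in the unit ball of $\mathbb R^n$. Fix a unit vector $\iota\in\mathbb R^q$ and put

$$D=\|B_{(2)}\|^2,\qquad T=R^{*2}D,\qquad W_\lambda=\frac{\|\sqrt\lambda\,\iota+R^*B_{(1)}\|^2}{T}. \tag{3.1}$$

The variable $D$ has the $\mathrm{Beta}(m/2,\,p/2+1)$ distribution.

The first lemma is the known risk identity (see Kubokawa and Srivastava, 2001), in a form that needs no density.

**Lemma 3.1.** *For $\phi\in\mathcal D$,*

$$\mathcal R_P(\tilde\beta;\beta,\sigma)-\mathcal R_P(\hat\beta^\phi;\beta,\sigma)=\frac{\sigma^2ER^2}{n}\,G_P(\phi;\lambda),\qquad G_P(\phi;\lambda)=E\,\frac{J_\phi(W_\lambda)}{W_\lambda},$$

*where*

$$J_\phi(w)=(m+2)\,\phi\,(c_*-\phi)+4(1+\phi)\,w\phi'. \tag{3.2}$$

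*Proof.* By scaling, take $\sigma=1$. Put $\psi=\phi/w$ and $\zeta=w\psi^2$. The reduction in loss is

$$2\psi(W)(Z-\theta)'Z-\psi(W)^2\|Z\|^2=e'v(e),\qquad v=\big(2\psi(W)Z,\ -\zeta(W)U,\ 0\big).$$

We have $|\psi|+w|\psi'|\le K/(1+w)$ and $|\zeta|+w|\zeta'|\le Kw/(1+w)^2$. Hence $v$ has bounded partial derivatives and extends continuously by zero to $\{Z=0\}\cup\{U=0\}$. So $v$ is Lipschitz.

Applying the divergence theorem on the ball of radius $R$ and averaging over $R$ gives

$$E[e'v(e)]=n^{-1}ER^2\;E[\operatorname{div}v(R^*B)].$$

Finally, $\operatorname{div}v=2(q\psi+2w\psi')-(m\zeta-2w\zeta')=J_\phi(w)/w$. ∎

Thus $J_\phi\ge0$ gives minimaxity under every error law. To treat functions $J_\phi$ that change sign, we study large $\lambda$.

**Lemma 3.2.** *We have $\sup_\lambda E[1/W_\lambda]<\infty$. If $ER^4<\infty$, then $ET<\infty$, and $\lambda/W_\lambda\to T$ almost surely and in $L^1$ as $\lambda\to\infty$.*

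*Proof.* We have $E[1/W_\lambda\mid R^*]=\Omega(\lambda/R^{*2})$, where

$$\Omega(l)=E\big[D/\|\sqrt l\,\iota+B_{(1)}\|^2\big].$$

The function $\Omega$ is bounded, because $D\le1$, $B_{(1)}$ has a bounded density, and $q\ge3$. For $l\ge4$ the integrand is at most $4/l$. Therefore

$$\Omega(l)\le K\min(1,1/l),\qquad l\,\Omega(l)\to ED\quad(l\to\infty). \tag{3.3}$$

If $ER^4<\infty$, then $ER^{*2}<\infty$, and dominated convergence gives $E[\lambda/W_\lambda]\to ER^{*2}\,ED=ET$. Almost sure convergence is clear from (3.1). Scheffé's lemma gives convergence in $L^1$. ∎

The next lemma produces a function that distinguishes two error laws. Subscripts 1 and 2 refer to $P_1$ and $P_2$.

**Lemma 3.3.** *Suppose that $ER_1^4<\infty$ and that $P_2$ is not a scale mixture of $P_1$.*

*(i) There is $f\in C[0,\infty]$, with $f(0)\ge1$ and $f(\infty)\ge1$, such that $F=\kappa f$ satisfies*

$$EF(T_1/v)\ge E\kappa(T_1/v)\quad\text{for all }v>0,\qquad EF(T_2)<0. \tag{3.4}$$

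*(ii) If also $ER_2^4<\infty$, there is a real trigonometric polynomial $j(w)$ in the variable $\log w$ such that*

$$\inf_{\lambda>0}E[T_1\,j(\lambda/T_1)]>0>E[T_2\,j(1/T_2)]. \tag{3.5}$$

The proof is in the Appendix. It is a separation argument of the kind used in comparing experiments, where convolution criteria are classical for translation families (Torgersen, 1972). That theory compares the risks attainable in two experiments. Here the same estimator must be used under both laws.

## 4. Comparison

We first compare two arbitrary error laws.

**Theorem 4.1.** *Let $P_1$ and $P_2$ be error laws in model (1.1), with $ER_1^4<\infty$. The following are equivalent.*

*(i) $P_2$ is a scale mixture of $P_1$.*

*(ii) For any two estimators, $\beta^*\succeq\beta^{**}$ under $P_1$ implies $\beta^*\succeq\beta^{**}$ under $P_2$.*

*(iii) $\mathcal M(P_1)\subset\mathcal M(P_2)$.*

*(iv) Every estimator $\hat\beta^\phi$ with $\phi\in\mathcal D$ that is minimax under $P_1$ is minimax under $P_2$.*

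The proof is in the Appendix.

One might suspect that only poor estimators can lose their minimaxity. To show otherwise, we perturb the prior (2.4) with $c=c_*$ and $\rho\equiv1$. Its Bayes estimator has $\phi_0(w)=c_*w/(1+c_*+w)$ and is minimax under every error law.

Fix $A\in\mathbb R$ and a real-valued finite sum $u(g)=\sum_\xi u_\xi\,g^{i\xi}$ over nonzero real frequencies $\xi$. For small $\delta>0$, let $\hat\beta^B_\delta$ be the estimator (2.5) with

$$c=c_*-\delta A,\qquad \rho=1+\delta u. \tag{4.1}$$

Let $a_*$ and $b_*$ be the values of $a$ and $b$ at $c=c_*$. Define

$$N(\xi)=c_*k\,i\xi\,\{2(q-2)-4(1+c_*)i\xi\}\,\frac{\Gamma(b_*+i\xi)\,\Gamma(a_*-i\xi)}{\Gamma(b_*+1)\,\Gamma(a_*+1)}, \tag{4.2}$$

$$j(w)=2(q-2)A+\sum_\xi u_\xi N(\xi)\,w^{i\xi}, \tag{4.3}$$

$$\Psi_P(\lambda)=\frac{E[T\,j(\lambda/T)]}{ET},\qquad \gamma(P)=\inf_{\lambda>0}\Psi_P(\lambda). \tag{4.4}$$

**Theorem 4.2.** *Let $P$ be an error law with $ER^4<\infty$. The following hold for all sufficiently small $\delta>0$.*

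*(i) If $\gamma(P)>0$, the risk of $\hat\beta^B_\delta$ under $P$ is strictly below that of $\tilde\beta$ at every $(\beta,\sigma)$.*

*(ii) If $\gamma(P)<0$, it is strictly above that of $\tilde\beta$ on an unbounded set of values of $\lambda$.*

The proof is in the Appendix.

**Theorem 4.3.** *Suppose that $P_1$ and $P_2$ have finite fourth moments and that $P_2$ is not a scale mixture of $P_1$. Then $A$ and $u$ can be chosen so that, for all small $\delta>0$, the estimator $\hat\beta^B_\delta$ is minimax under $P_1$ and not under $P_2$. If $q=p$, it is also admissible under normal errors.*

*Proof.* By (4.2), $N(\xi)\ne0$ and $N(-\xi)=\overline{N(\xi)}$ for $\xi\ne0$. Hence every real trigonometric polynomial in $\log w$ has the form (4.3). Take the one from Lemma 3.3(ii). Then $\gamma(P_1)>0>\gamma(P_2)$, and Theorem 4.2 applies. Since $c>c_*/2$ for small $\delta$, Lemma 2.1(ii) gives admissibility. ∎

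We can now answer the question of Section 1.

**Corollary 4.1.** *Every estimator that is minimax under normal errors is minimax under $P$ if and only if $P$ is a scale mixture of normal laws. For a signed mixture (1.2), this holds if and only if $\mathcal W\ge0$. If $P$ has finite fourth moments, the equivalence remains true when only the admissible minimax estimators of normal theory are considered.*

*Proof.* Take $P_1$ normal in Theorem 4.1 and use Remark 1.1. For the last statement, apply Theorem 4.3 with $H=I_p$. ∎

**Corollary 4.2.** *Among error laws with finite fourth moments:*

*(i) $\mathcal M(P_1)=\mathcal M(P_2)$ if and only if $P_1$ and $P_2$ differ by a constant scale factor.*

*(ii) Minimaxity under $P$ implies minimaxity under every error law if and only if $P$ is uniform on a sphere.*

*(iii) For the normal law $\mathcal N$ and the multivariate Student laws with $4<\nu'<\nu<\infty$,*

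$$\mathcal M(P_\circ)\subsetneq\mathcal M(\mathcal N)\subsetneq\mathcal M(t_\nu)\subsetneq\mathcal M(t_{\nu'}).$$

*Proof.* (i) If the two sets are equal, each law is a scale mixture of the other. The characteristic functions of $\log R_1$ and $\log R_2$ then have equal moduli. Writing $R_2\overset d=\tau R_1$, we get $|E\tau^{i\xi}|=1$ near $\xi=0$, so $\tau$ is constant. The converse is immediate.

(ii) Use Theorem 4.1 and Remark 1.1, noting that a product $\tau R$ of independent positive variables is constant only if $R$ is.

(iii) Each law in the chain is a scale mixture of the preceding one. For the last step, $\chi^2_{\nu'}$ is distributed as $\chi^2_\nu$ times an independent beta variable. No two of the laws differ only in scale, so the inclusions are strict by (i). ∎

**Example 4.1.** A single frequency is often enough. Take

$$\pi(g)=g^{k/(1+c_*-\delta A)-1}(1+g)^{-m/2}\{1+\delta\cos(\log g)\}.$$

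Then $\gamma(P)=2(q-2)A-|N(1)|\,|ET^{1+i}|/ET$. Since $ET^s=ED^s\,ER^{2+2s}/ER^2$, this equals $2(q-2)\{A-A_0I(P)\}$, where

$$A_0=\frac{|N(1)|\,|\Gamma(m/2+1+i)|}{2(q-2)\,\Gamma(m/2+1)},\qquad I(P)=\frac{|ER^{4+2i}|}{ER^4}\cdot\frac{\Gamma(n/2+2)}{|\Gamma(n/2+2+i)|}.$$

Direct integration gives the following values.

| Error law | $I(P)$ |
|---|---|
| Normal | $1$ |
| Signed mixture, density $\propto\exp(-\Vert e\Vert^2/2)-\exp(-\Vert e\Vert^2)$ | $\lvert1-2^{-n/2-2-i}\rvert\,/\,(1-2^{-n/2-2})$ |
| Kotz type, density $\propto\Vert e\Vert^2\exp(-\Vert e\Vert^2/2)$ | $\{1+4/(n+4)^2\}^{1/2}$ |
| Uniform on a sphere | $\Gamma(n/2+2)\,/\,\lvert\Gamma(n/2+2+i)\rvert$ |

The last three values exceed 1. For any of these three laws, take $A_0<A<A_0I(P)$ and $\delta$ small. The Bayes estimator then strictly dominates $\tilde\beta$ under normal errors and is not minimax under $P$.

Finally, the fourth moment of $P_1$ in Theorem 4.1 cannot be replaced by moments of lower order.

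**Theorem 4.4.** *There is an error law $P_1$, with $R_1$ nonconstant and $ER_1^s<\infty$ for all $0<s<4$, that has the following property. Every $\hat\beta^\phi$ with $\phi\in\mathcal D$ that is minimax under $P_1$ is minimax under every error law. Thus, for $P_2=P_\circ$, statement (iv) of Theorem 4.1 holds and statement (i) fails.*

The proof is in the Appendix.

## 5. Concluding Remarks

The Stein-type and positive-rule estimators remain minimax under signed mixtures because the expression (3.2) is nonnegative for them. A negative part in $\mathcal W$, however small, destroys the minimaxity of some other normal-theory estimator. When fourth moments are finite, that estimator can be taken admissible under normality.

Domination of $\tilde\beta$ can be lost, but it cannot be reversed everywhere. Suppose $\beta^*$ were minimax under $P_1$ and strictly worse than $\tilde\beta$ at every parameter point under $P_2$. The law with radius $R_1R_2$, with independent factors, is a scale mixture of both. Both statements would hold under it, which is impossible.

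Our results are qualitative. The excess risks we construct are small, and we have not determined how large they can be. We also leave open whether the admissible counterexample of Corollary 4.1 exists when $P$ has infinite fourth moments.

## 6. Appendix

### Proof of Lemma 2.1

(i) Put $\eta=\sigma^{-2}$ and $t=1/(1+g)$. Given $(g,\eta)$, the posterior mean of $\theta$ is $(1-t)Z$. The coordinates with a flat prior are estimated by least squares. The posterior law of $(g,\eta)$, weighted by the factor $\eta$ in the loss, is

$$\Pi_y(dg,d\eta)\propto t^{q/2}\eta^{k}\exp\{-\eta S(1+tW)/2\}\,\pi(g)\,dg\,d\eta. \tag{6.1}$$

The Bayes estimator therefore has $\phi(W)/W=\bar t$, where $\bar t=\Pi_y(t)$.

With $x=1+W$, the marginal density of $g$ in (6.1) is proportional to $(1+g)\,g^{b-1}(g+x)^{-k-1}\rho(g)$. Hence

$$\frac{\bar t}{1-\bar t}=\frac{\int g^{b-1}(g+x)^{-k-1}\rho(g)\,dg}{\int g^{b}(g+x)^{-k-1}\rho(g)\,dg}=\frac{a}{bx}\,\frac{E\rho(xY_0)}{E\rho(xY_1)}.$$

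Since $a/b=c$, this is (2.5).

(ii) We use the method of Blyth (1951), with a symmetrized Cauchy–Schwarz bound of the kind in Eaton (2001). The estimator has bounded normalized risk, since $\|\bar tZ\|\le K\|U\|$.

For $L,L'\ge1$, multiply the prior by $\alpha^2$, where

$$\alpha(g,\eta)=\alpha_L(\log\eta)\,1\{g\le L'\},\qquad \alpha_L(s)=(1-|s|/L)_+ .$$

The resulting priors are finite, and all dominate the nonzero prior with $L=L'=1$. Let $\Delta$ be the amount by which the integrated risk of our estimator exceeds the Bayes risk.

If the estimator were inadmissible, its average with a dominating estimator would have strictly smaller risk everywhere. This uses strict convexity of the loss and mutual absolute continuity of the normal laws. Then $\Delta$ would be bounded away from zero. So it suffices to make $\Delta$ arbitrarily small.

Let $M(dy)$ be the $\eta$-weighted marginal measure of the data under the untruncated prior. Then

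$$\Delta=\int\|Z\|^2\,\frac{\{\Pi_y[(t-\bar t)\alpha^2]\}^2}{\Pi_y(\alpha^2)}\,M(dy).$$

Let $(g',\eta')$ be a second, independent draw from $\Pi_y$, with corresponding values $t'$ and $\alpha'$. We have

$$\Pi_y[(t-\bar t)\alpha^2]=\tfrac12\,\Pi_y^{\otimes2}[(t-t')(\alpha-\alpha')(\alpha+\alpha')].$$

Cauchy–Schwarz, the bound $(t-t')^2\le t^2+t'^2$, and symmetry give

$$\Delta\le2\int(\alpha-\alpha')^2\,dQ,\qquad dQ=\|Z\|^2t^2\,d\Pi_y^{\otimes2}\,M(dy).$$

Under $Q$, the pair $(g,\eta)$ has marginal measure $q\,t\,\pi(g)\,dg\,d\eta/\eta$. Given this pair, $\eta t\|Z\|^2$ and $\eta S$ are independent $\chi^2_{q+2}$ and $\chi^2_m$ variables. By (6.1), the conditional law of $g'$ depends only on $W$, and $\eta'S(1+t'W)$ is an independent $\chi^2_{2k+2}$ variable.

Put $\ell=\log(\eta'/\eta)$. It follows that the measure of $(\eta;g,g',\ell)$ is a product $(d\eta/\eta)\otimes Q_0$. Also

$$|\ell|\le|\log\chi^2_{2k+2}|+|\log\chi^2_m|+\log(1+W),\qquad W=(1+g)\chi^2_{q+2}/\chi^2_m .$$

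Therefore

$$\int(1+\ell^2)\,dQ_0\le K\int\frac{1+\log^2(1+g)}{1+g}\,\pi(g)\,dg<\infty,$$

because $c>c_*/2$ means $b<1+m/2$.

Now $\int\{\alpha_L(s+\ell)-\alpha_L(s)\}^2ds\le2\ell^2/L$ and $\int\alpha_L^2\le L$. Hence

$$\Delta\le\frac8L\int\ell^2\,dQ_0+4L\,Q_0\{\max(g,g')>L'\}.$$

Choose $L$ large, and then $L'$ large. ∎

### Proof of Lemma 3.3

We first show that $T_2$ is not a scale mixture of $T_1$. Suppose $T_2\overset d=\tau^2T_1$, with $\tau>0$ independent of $T_1$. The function $ED^{i\xi}$ is a ratio of gamma functions and has no real zero. Cancelling it from the characteristic functions of the logarithms gives $R_2^*\overset d=\tau R_1^*$.

Weight the joint law of $(\tau,R_1^*)$ by $(\tau R_1^*)^{-2}$, whose mean $1/ER_2^2$ is finite. The two factors stay independent, $R_1^*$ acquires the law of $R_1$, and the product acquires the law of $R_2$. So $P_2$ is a scale mixture of $P_1$, contrary to assumption.

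(i) Define probability measures on the compact space $[0,\infty]$ by

$$\mu_v(f)=\frac{E(\kappa f)(T_1/v)}{E\kappa(T_1/v)}\quad(0<v<\infty),\qquad \nu(f)=\frac{E(\kappa f)(T_2)}{E\kappa(T_2)}.$$

Put $\mu_0(f)=f(\infty)$ and $\mu_\infty(f)=f(0)$. The map $v\mapsto\mu_v$ is weakly continuous on $[0,\infty]$. At $v=\infty$ this follows from $v\kappa(T_1/v)\uparrow T_1$ and $ET_1<\infty$. The mixtures $\int\mu_v\,\Lambda(dv)$, over probability measures $\Lambda$ on $[0,\infty]$, therefore form a weakly compact convex set.

Suppose $\nu$ were such a mixture. Since $\nu$ has no mass at $0$ or $\infty$, neither has $\Lambda$. Dividing by $\kappa$ would give

$$\Pr(T_2\in\cdot\,)=\int\Pr(T_1/v\in\cdot\,)\,\frac{E\kappa(T_2)}{E\kappa(T_1/v)}\,\Lambda(dv).$$

The mixing measure here necessarily has total mass one, contradicting the first step.

By the Hahn–Banach theorem, some $f\in C[0,\infty]$ has $\min_v\mu_v(f)>\nu(f)$. After an affine change of $f$, we have $\mu_v(f)\ge1$ for all $v\in[0,\infty]$ and $\nu(f)<0$. This proves (i).

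(ii) The function $wF(1/w)=\kappa(w)f(1/w)$ is bounded and continuous. Write it as $j_0(\log w)$, with $|j_0|\le K$. Let $\ell_1$ have the law of $\log T_1$ under the weight $T_1/ET_1$, and define $\ell_2$ likewise. By (3.4), for some $d>0$,

$$Ej_0(s-\ell_1)\ge0\quad\text{for all }s,\qquad Ej_0(-\ell_2)=-4d .$$

Choose a continuous $j_1$ with $j_0\le j_1\le K$, equal to $j_0$ on $[-r,r]$ and to $K$ outside $[-r-1,r+1]$. For large $r$ we have $Ej_1(-\ell_2)<-3d$.

For $L>4(r+1)$ put $j_2(s)=\min_{z\in\mathbb Z}j_1(s+zL)$. This function is continuous, has period $L$, and is at most $j_1$. So $Ej_2(-\ell_2)<-3d$.

Also $j_2=j_1$ on $[-3L/4,3L/4]$. Thus, for $|s|\le L/2$ and $L$ large,

$$Ej_2(s-\ell_1)\ge-2K\Pr(|\ell_1|>L/4)\ge-d .$$

By periodicity this holds for all $s$. A trigonometric polynomial uniformly within $d/2$ of $j_2+2d$, evaluated at $\log w$, satisfies (3.5). ∎

### Proof of Theorem 4.1

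If (i) holds, then $\mathcal R_{P_2}(\beta^*;\beta,\sigma)=E\,\mathcal R_{P_1}(\beta^*;\beta,\sigma\tau)$ for every estimator, which gives (ii). Clearly (ii) implies (iii), and (iii) implies (iv).

Suppose (i) fails, and take $f$ and $F$ from Lemma 3.3(i). We construct a counterexample to (iv).

*Step 1: for all large $L$, under $P_1$,*

$$EF(L/W_\lambda)\ge\tfrac12E\kappa(L/W_\lambda)\qquad\text{for all }\lambda\ge0. \tag{6.2}$$

Otherwise (6.2) fails along sequences with $L\to\infty$ and $\lambda/L\to v\in[0,\infty]$.

If $v<\infty$, then $L/W_\lambda\to T_1/v$ almost surely in $[0,\infty]$. By bounded convergence, the ratio of the two expectations tends to $\mu_v(f)\ge1$.

If $v=\infty$, then $\lambda\to\infty$ and $L/W_\lambda\to0$ almost surely. Lemma 3.2 gives

$$\frac\lambda L\,EF(L/W_\lambda)=E\left[\frac{\lambda}{W_\lambda}\cdot\frac{f(L/W_\lambda)}{1+L/W_\lambda}\right]\to f(0)\,ET_1 .$$

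Likewise $(\lambda/L)E\kappa(L/W_\lambda)\to ET_1$, so the ratio tends to $f(0)\ge1$. Either case is a contradiction.

*Step 2: for all large $L$, under $P_2$,*

$$EF(L/W_L)<0. \tag{6.3}$$

Indeed, $L/W_L\to T_2$ almost surely, $F$ is bounded and continuous, and $EF(T_2)<0$. No fourth moment of $P_2$ is needed. Fix $L$ satisfying both (6.2) and (6.3).

*Step 3: the estimator.* Put $F_1(w)=wF(1/w)$, so that $|F_1|\le K\kappa$. Define

$$\phi_1(w)=\tfrac14\,w^{1-q/2}\int_0^wF_1(s)\,s^{q/2-2}\,ds .$$

Then $2(q-2)\phi_1+4w\phi_1'=F_1$. Since $q\ge3$ and $\kappa$ is increasing, $|\phi_1|\le K\kappa$. The differential equation then gives $|w\phi_1'|\le K\kappa$.

Hence $\phi(w)=\delta\phi_1(w/L)$ belongs to $\mathcal D$ for each $\delta>0$. By (3.2),

$$|J_\phi(w)-\delta F_1(w/L)|\le K\delta^2\kappa(w/L).$$

Multiply by $L/(\delta w)$ and use $\kappa(s)/s=\kappa(1/s)$. Under either law we obtain

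$$\Big|\frac L\delta\,G_P(\phi;\lambda)-EF(L/W_\lambda)\Big|\le K\delta\,E\kappa(L/W_\lambda).$$

For small $\delta$, (6.2) gives $G_{P_1}(\phi;\lambda)>0$ for all $\lambda$, while (6.3) gives $G_{P_2}(\phi;L)<0$. By Lemma 3.1, (iv) fails. ∎

### Proof of Theorem 4.2

Let $\phi_\delta$ and $\chi_\delta$ be the functions in (2.5) for the choice (4.1). Beta integrals give

$$EY_0^{i\xi}=\frac{\Gamma(b+i\xi)\Gamma(a+1-i\xi)}{\Gamma(b)\Gamma(a+1)},\qquad EY_1^{i\xi}=\frac{\Gamma(b+1+i\xi)\Gamma(a-i\xi)}{\Gamma(b+1)\Gamma(a)}.$$

Both are smooth in $c$. Their difference is

$$EY_0^{i\xi}-EY_1^{i\xi}=-k\,i\xi\,\frac{\Gamma(b+i\xi)\Gamma(a-i\xi)}{\Gamma(b+1)\Gamma(a+1)}.$$

Since $u$ is a finite sum, uniformly in $x$ we have

$$\chi_\delta(x)=c_*+\delta\,\vartheta(x)+O(\delta^2),\qquad x\chi_\delta'(x)=\delta\,x\vartheta'(x)+O(\delta^2),$$

where

$$\vartheta(x)=-A+c_*\sum_\xi u_\xi\,\big(EY_0^{i\xi}-EY_1^{i\xi}\big)\big|_{c=c_*}\,x^{i\xi}.$$

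In particular, $\phi_\delta\in\mathcal D$. By (4.2) and (4.3),

$$-2(q-2)\vartheta(x)+4(1+c_*)\,x\vartheta'(x)=j(x). \tag{6.4}$$

Put $s=1/x=1/(1+w)$ and $\dot\chi=x\chi'(x)$. Then (2.5) reads $\phi=(1-s)\chi/(1+s\chi)$, and

$$w\phi'=(1-s)(\dot\chi\,\partial_\chi-s\,\partial_s)\phi .$$

So $J_\phi(w)=\mathcal F(s,\chi,\dot\chi)$ for a fixed function $\mathcal F$ that is smooth on $[0,1]\times(0,\infty)\times\mathbb R$ and satisfies

$$\mathcal F(0,\chi,\dot\chi)=(m+2)\chi(c_*-\chi)+4(1+\chi)\dot\chi .$$

Expand $\mathcal F$ about $(s,c_*,0)$ and use (6.4). Because $j$ is bounded and Lipschitz in $\log w$, we also have $|j(1+w)-j(w)|\le K/(1+w)$. Thus, for all $w>0$ and small $\delta$,

$$\big|J_{\phi_\delta}(w)-J_{\phi_0}(w)-\delta j(w)\big|\le K\delta\Big(\delta+\frac1{1+w}\Big). \tag{6.5}$$

Moreover,

$$0<J_{\phi_0}(w)\le K/(1+w). \tag{6.6}$$

The lower bound holds because $\phi_0$ is increasing with values in $(0,c_*)$. The upper bound holds because $\mathcal F(0,c_*,0)=0$.

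As $\lambda\to\infty$, we have $\log W_\lambda-\log(\lambda/T)\to0$ almost surely. With Lemma 3.2, this gives

$$E\Big[\frac{\lambda}{W_\lambda}\,j(W_\lambda)\Big]-ET\cdot\Psi_P(\lambda)\to0,\qquad E\Big[\frac{\lambda}{W_\lambda(1+W_\lambda)}\Big]\to0 .$$

Therefore (6.5) yields

$$\big|\lambda G_P(\phi_\delta;\lambda)-\lambda G_P(\phi_0;\lambda)-\delta\,ET\cdot\Psi_P(\lambda)\big|\le\delta\{K\delta+r(\lambda)\}, \tag{6.7}$$

where $r(\lambda)\to0$ as $\lambda\to\infty$ and $r$ does not depend on $\delta$. By (6.6), $G_P(\phi_0;\lambda)>0$ and $\lambda G_P(\phi_0;\lambda)\to0$.

(i) Suppose $\gamma(P)>0$. By (6.7), there is $\lambda_0$ such that $G_P(\phi_\delta;\lambda)>0$ for all $\lambda\ge\lambda_0$ and all small $\delta$.

On $[0,\lambda_0]$, the function $G_P(\phi_0;\cdot)$ is positive. It is also continuous, since $J_{\phi_0}(w)/w$ is bounded and continuous. By (6.5) and Lemma 3.2, $G_P(\phi_\delta;\cdot)$ differs from it by at most $K\delta$. So it too is positive there for small $\delta$.

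(ii) Suppose $\gamma(P)<0$. The function $\Psi_P$ is a trigonometric polynomial in $\log\lambda$, hence almost periodic in that variable. So $\liminf_{\lambda\to\infty}\Psi_P(\lambda)=\gamma(P)$. By (6.7),

$$\liminf_{\lambda\to\infty}\lambda\,G_P(\phi_\delta;\lambda)\le\delta\{ET\cdot\gamma(P)+K\delta\},$$

which is negative for small $\delta$. ∎

### Proof of Theorem 4.4

Put $s_r=\exp(2r^2)$ for $r=1,2,\dots$, and let $\Pr(R_1^2=s_r)$ be proportional to $r!/s_r^2$. All moments of $R_1$ of order below four are finite. The probabilities $p_r=\Pr(R_1^{*2}=s_r)$ are proportional to $r!/s_r$.

Let $\phi\in\mathcal D$ and write $G_\circ(l)=G_{P_\circ}(\phi;l)$. Since $J_\phi$ is bounded, (3.3) gives $|G_\circ(l)|\le K\min(1,1/l)$. Conditioning on $R_1^*$ gives

$$G_{P_1}(\phi;\lambda)=\sum_{r}p_{r}\,G_\circ(\lambda/s_{r}).$$

Hence, for fixed $l>0$,

$$\Big|\frac{G_{P_1}(\phi;\,l s_r)}{p_r}-G_\circ(l)\Big|\le\frac Kl\sum_{r'<r}\frac{r'!}{r!}+K\sum_{r'>r}\frac{p_{r'}}{p_r}\longrightarrow0\qquad(r\to\infty).$$

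Also $G_\circ(0)=G_{P_1}(\phi;0)$. So minimaxity of $\hat\beta^\phi$ under $P_1$ forces $G_\circ\ge0$, which is minimaxity under $P_\circ$. Every error law is a scale mixture of $P_\circ$, so $\hat\beta^\phi$ is minimax under all of them. Since $R_1$ is not constant, $P_\circ$ is not a scale mixture of $P_1$. ∎
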